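\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{examples}[theo]{Example}
\numberwithin{equation}{section}

\title{Nonnegative Polynomials Extend from a Complete Intersection of Dimension at Least Three Exactly When Its Complexification Is Nonsingular}
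\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a polynomial objective on a real algebraic set $\M\subseteq\R^n$ has an exact polynomial penalty, that is, a polynomial that agrees with it on $\M$ and has the same infimum over $\R^n$. This is the problem of extending nonnegative polynomials from $\M$ to nonnegative polynomials on $\R^n$. A constraint dissolving mapping gives such extensions whenever the complexification of $\M$ is nonsingular. Our main theorem is a converse. Suppose the complexification has a singular point, real or not, at which it is a local complete intersection of dimension at least three. Then some nonnegative polynomial on $\M$ has no polynomial extension that is even stationary at all of its zeros in $\M$. No restriction is placed on the degree of the extension or on how it depends on the objective. Hence a complete intersection of dimension at least three has the extension property if and only if its complexification is nonsingular. The dimension bound is sharp, since singular curves and surfaces can have the property. The complete intersection hypothesis cannot be removed in any positive dimension.
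\end{abstract}

\section{Introduction}
Our subject is the equality constrained problem
\begin{equation}\label{NLP}\tag{NLP}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad x\in\M:=\{x\in\R^n: c(x)=0\},
\end{equation}
under the following assumptions.

\begin{assumpt}[Default assumptions]\label{A1}\mbox{}
\begin{enumerate}
\item The objective $f$ and the constraints $c=(c_1,\dots,c_p)$ are real polynomials, and $\M\neq\emptyset$.
\item The $c_i$ generate the ideal $I$ of all real polynomials that vanish on $\M$.
\end{enumerate}
\end{assumpt}
The second item can always be met by adding redundant constraints. The set $V:=\{z\in\C^n:c(z)=0\}$ is the \emph{complexification} of $\M$.

Smooth exact penalty methods replace \ref{NLP} by the unconstrained minimization of a function that agrees with $f$ on $\M$. Fletcher's penalty \cite{Fl} is one such function. Another is the constraint dissolving function
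\[
f(\A(x))+\tfrac{\beta}{2}\norm{c(x)}^2
\]
of Xiao, Liu and Toh \cite{XLT1}, where the mapping $\A$ fixes $\M$ and $c\circ\A$ vanishes to second order on $\M$. Both need the linear independence constraint qualification (LICQ). For this reason, the partial penalty in \cite{XLT2}, which is our starting point, removes only a subsystem that satisfies LICQ and keeps the other constraints. Later work combines the construction with additional set constraints \cite{XTWT,JLSS}. Two examples show what is at stake.

\begin{examples}[Balanced cuts]\label{Ex_cut}
The graph bisection problem in \cite{XLT2} has the constraints
\[
\norm{x_i}^2=1\quad(1\le i\le m),\qquad x_1+\dots+x_m=0,\qquad x_i\in\R^q .
\]
There the first group is dissolved and the second is kept. The full system can violate LICQ, but a penalty designed for the objective at hand might still remove it.
\end{examples}

\begin{examples}[Switching constraints]\label{Ex_node}
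The constraint $x_1x_2=0$ violates LICQ at the origin. Nevertheless, if $f\ge0$ on $\M$, then $f$ agrees on $\M$ with a polynomial that is nonnegative on $\R^2$. Take $f(x_1,0)+f(0,x_2)$ if $f(0)=0$, and $f(x_1,0)f(0,x_2)/f(0)$ otherwise.
\end{examples}

Thus the failure of a particular formula does not show that exact penalization is impossible. This leads to the following question.
\begin{quote}\it
Which equality constraints can be removed by an exact polynomial penalty, if the penalty may depend on the objective in an arbitrary way?
\end{quote}

In real algebraic geometry, this is the extension problem for nonnegative polynomials. Sums of squares always extend, but in dimension at least three there are always nonnegative polynomials that are not sums of squares \cite{Sch}. Scheiderer \cite[Section 5]{Sch} proved that nonnegative polynomials extend from nonsingular curves. Fernando \cite{Fe} studied the analytic version and classified the germs in $\R^3$ that have the extension property, some of which are singular. Omar and Osserman \cite{OO} found obstructions to sums of squares at singular points. In optimization, Nie \cite{Nie} showed that Lagrange multipliers have polynomial expressions when the constraints are nonsingular over $\C$. We know of no earlier characterization of the extension property in dimension three or more, even for hypersurfaces.

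\paragraph{Contribution}
We answer the question for complete intersections of dimension at least three.
\begin{itemize}
\item If $V$ is nonsingular, of any dimension, then every nonnegative polynomial on $\M$ extends (Theorem \ref{T_suf}). This is a short application of constraint dissolving.
\item If $V$ has a singular point at which it is a local complete intersection of dimension at least three, then some nonnegative polynomial does not extend (Theorem \ref{T_nec}). This is the main result. The singularity may be isolated or not, and real or not.
\item Neither the dimension bound nor the complete intersection hypothesis can be dropped from the second statement (Theorem \ref{T_sharp}).
\end{itemize}
The objective in the second statement is built from a Krylov determinant $\det(v,\varphi v,\dots,\varphi^{r-1}v)$ on a vector bundle. It has constant sign because $\varphi$ has no real eigenvalues. We show that a nonnegative extension would force the trace of $\varphi$ against an obstruction class of the bundle to vanish, and we use local duality to make this trace nonzero. The bundle comes from a matrix factorization in the sense of Eisenbud \cite{Ei}. Its failure to lift is a known phenomenon in the lifting theory of modules \cite{ADS}. We also use real zeros that are Zariski dense in a curve to impose conditions at nonreal points, an idea found in Benoist's work on bad points \cite{Be}.

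\paragraph{Organization}
Section 2 contains the notations and the standard facts that we use. Section 3 states the results, and Section 4 applies them to concrete constraints. Section 5 concludes. The proofs for Section 3 are in the appendix.

\section{Notations, definitions and preliminaries}
\subsection{Notations}
We write $P:=\R[x_1,\dots,x_n]$. The transposed Jacobians of $c$ and $\A$ are $J_c$ and $J_\A$. A \emph{weight} is a polynomial $\beta(1+\norm{x}^2)^k$ with $\beta>0$ and $k\in\mathbb N$. The letter $C$ denotes positive constants that may change from line to line. The adjugate of a matrix is denoted by $\adj$, and $H^i_\m$ denotes local cohomology. Vector bundles are algebraic and are identified with their sheaves of sections.

\subsection{Definitions}
\begin{defin}
A polynomial $h$ is an \emph{exact polynomial penalty} for $f$ if $h=f$ on $\M$ and $\inf_{\R^n}h=\inf_\M f$. The set $\M$ has the \emph{extension property} if every polynomial that is nonnegative on $\M$ agrees on $\M$ with a polynomial that is nonnegative on $\R^n$.
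\end{defin}
If $h$ is an exact polynomial penalty, then $h+\norm{c}^2$ has the same global minimizers as \ref{NLP}. By considering $f-\inf_\M f$, one sees that $\M$ has the extension property if and only if every $f$ that is bounded below on $\M$ has an exact polynomial penalty.

\begin{defin}
Let $\zeta\in V$, and let $\m\subset P$ be the maximal ideal of polynomials that vanish at $\zeta$. We call $V$ a \emph{local complete intersection of dimension $d$ at $\zeta$} if $V$ has dimension $d$ at $\zeta$ and $IP_\m$ is generated by $n-d$ elements. We call $\M$ a \emph{complete intersection} if $I$ is generated by $n-\dim V$ elements.
\end{defin}

\subsection{Preliminaries}
Since $\M$ is Zariski dense in $V$, every irreducible component of $V$ is defined over $\R$ and contains a real nonsingular point of $V$. We use the following facts from commutative algebra; see \cite{BH,Gr}.
\begin{enumerate}
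\item[(F1)] Let $\m$ be a maximal ideal of a Noetherian ring $R$, let $B$ be an $R$-module, and let $U=\Spec R\setminus\{\m\}$. Then $H^i(U,B)=H^{i+1}_\m(B)$ for $i\ge1$, and this group depends only on $B_\m$. If $H^0_\m(B)=H^1_\m(B)=0$, then $H^0(U,B)=B$. For finitely generated $B$, the group $H^i_\m(B)$ vanishes for $i$ below the depth of $B_\m$.
\item[(F2)] (Local duality.) A complete intersection local ring $R$ of dimension $d$ is Gorenstein, hence Cohen--Macaulay. For finitely generated $B$, the natural map $H^d_\m(B)\to\Hom(\Hom(B,R),H^d_\m(R))$ is an isomorphism.
\item[(F3)] (Hilbert--Burch.) Suppose the maximal minors of an $r\times(r-1)$ matrix over $R$ generate an ideal $\mathfrak b$ that has grade two or equals $R$. Then the matrix and its signed minors give an exact sequence $0\to R^{r-1}\to R^r\to\mathfrak b\to0$.
\end{enumerate}

\section{Theoretical Properties}
\subsection{Nonsingular constraints}
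The first theorem says that the constraint dissolving function is globally exact once its penalty parameter is replaced by a weight. The set $\M$ need not be compact or a complete intersection. The proof is in Section \ref{S_suf}.

\begin{theo}\label{T_suf}
Suppose $V$ is nonsingular. Then there is a polynomial mapping $\A:\R^n\to\R^n$ that fixes $\M$ pointwise and has the following property. For every $f$ that is nonnegative on $\M$, there is a weight $\rho$ such that
\[
f(\A(x))+\rho(x)\norm{c(x)}^2\ge0\qquad\text{for all }x\in\R^n .
\]
In particular, $\M$ has the extension property.
\end{theo}

\subsection{Singular constraints}
The next theorem excludes all polynomial penalties for a single objective. The proofs for this subsection are in Section \ref{S_nec}.

\begin{theo}\label{T_nec}
Suppose $V$ has a singular point $\zeta\in\C^n$ at which it is a local complete intersection of dimension $d\ge3$. Then there is $f\in P$ with $\min_\M f=0$ such that every $h\in P$ with $h=f$ on $\M$ satisfies $\nabla h(x)\neq0$ at some global minimizer $x$ of \ref{NLP}. In particular, no such $h$ is nonnegative in a neighborhood of $\M$.
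\end{theo}

Together, the two theorems give the characterization in the title.

\begin{coro}\label{C_main}
Suppose Assumption \ref{A1} holds and $\dim V=n-p\ge3$. The following are equivalent.
\begin{enumerate}
\item $\M$ has the extension property.
\item Every $f$ that is bounded below on $\M$ has an exact polynomial penalty.
\item For every $f$ there is $\lambda\in P^p$ such that $\nabla f+J_c\lambda=0$ at all global minimizers of \ref{NLP}.
\item $J_c(z)$ has rank $p$ for every $z\in V$.
\item There is a polynomial mapping $\A$ with $\A(x)=x$ and $J_\A(x)J_c(x)=0$ for all $x\in\M$.
\end{enumerate}
\end{coro}

So, for these constraints, if each objective has some exact polynomial penalty, then one constraint dissolving mapping serves all objectives. Keeping a nonsingular part of the constraints, in unchanged form, does not avoid the obstruction.

\begin{coro}\label{C_partial}
Let $\M$ be as in Theorem \ref{T_nec}, and let $\M'\supseteq\M$ be a real algebraic set with nonsingular complexification. Then some polynomial that is nonnegative on $\M$ has no polynomial extension that is nonnegative on $\M'$.
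\end{coro}

\subsection{Sharpness}
The following theorem, proved in Section \ref{S_sharp}, shows that both hypotheses of Theorem \ref{T_nec} are needed.

\begin{theo}\label{T_sharp}
The following sets are singular at the origin and have the extension property:
\begin{enumerate}
\item the surface $\{x\in\R^3:x_3^2=x_1^3+x_2^5\}$;
\item the set $(\R^d\times\{0\})\cup(\{0\}\times\R^d)$ for every $d\ge1$, which is a plane curve when $d=1$.
\end{enumerate}
\end{theo}

\section{Examples}
\subsection{An explicit quartic}
For some singularities the obstruction can be seen by hand. Let $\M=\{(y,z)\in\R^3\times\R^3:y^\top z=0\}$, and set
\[
b=(y_2y_3,\,y_1y_3,\,y_1y_2),\qquad s=\sum_{i<j}(y_i^2-y_j^2)^2,\qquad f=\norm{z}^2+2b^\top z+s .
\]
The entries of $b\times y$ are $\pm y_k(y_i^2-y_j^2)$, so $\norm{b\times y}^2\le s\norm{y}^2$. Hence $|b^\top z|\le\sqrt s\norm{z}$ and $f\ge0$ on $\M$.

Let $\epsilon$ range over the four sign vectors with $\epsilon_1\epsilon_2\epsilon_3=1$. Then $f(t\epsilon,0)=0$ for all $t$. If $f+\lambda\,y^\top z$ is stationary at these points, then $\lambda(t\epsilon,0)=-2t$, so $\epsilon^\top\nabla_y\lambda(0)=-2$. This is impossible, because the four vectors sum to zero.

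\subsection{A smooth sphere}
Let $n\ge4$ and $c=(x_1^2-1)(x_1^2+1)^2+x_2^2+\dots+x_n^2$. This polynomial is irreducible and changes sign, so it generates $I$ \cite[Theorem 4.5.1]{BCR}. The set $\M$ is diffeomorphic to a sphere, and LICQ holds at each of its points. However, $V$ is singular at $(\pm\sqrt{-1},0,\dots,0)$, so $\M$ fails the extension property. The locally exact penalties of \cite{XLT1} apply to $\M$, but for some objectives they cannot be replaced by polynomials.

\subsection{Balanced cuts}
Let $q\ge2$ and $m\ge5$. We claim that the feasible set in Example \ref{Ex_cut} has the extension property if and only if $m$ is odd.

Let $W$ be the complex scheme defined by the $m+q$ equations. A linear dependence among their gradients reads $\lambda_ix_i=\eta$ for all $i$. It exists exactly when $x_i=\pm w$ for some $w$, with equally many signs of each kind. Such points form a set of dimension $q-1$ if $m$ is even, and there are none if $m$ is odd. Hence $W$ is a complete intersection of dimension $m(q-1)-q\ge3$, and its singular set has codimension at least two. By Serre's criterion, $W$ is normal, so its irreducible components are disjoint.

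Every real singular point is a limit of real nonsingular points, as one sees by rotating one pair $(w,-w)$. Therefore $V$ is the union of the components of $W$ that have real points. It is singular exactly when $m$ is even, and Theorems \ref{T_suf} and \ref{T_nec} give the claim.

\section{Conclusion}
For complete intersections of dimension at least three, exact polynomial penalties exist for all objectives bounded below precisely when LICQ holds at every complex solution of the constraints. In that case constraint dissolving supplies them. In dimensions one and two, penalties adapted to the objective can do strictly more. Our results do not classify the singularities that are not complete intersections. They also do not cover nonpolynomial penalties, and they give no degree bounds.

\appendix
\section{Proofs for Theoretical Results}
\subsection{Preliminary lemmas}

\begin{lem}\label{L_patch}
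Let $X\subseteq\R^n$ be closed and semialgebraic, and let $F,q\in P$ with $q\ge0$. Suppose every zero of $q$ in $X$ has a neighborhood in $X$ on which $F\ge-Cq$. Then $F+\rho q\ge0$ on $X$ for some weight $\rho$.
\end{lem}
\begin{proof}
At the zeros of $q$ in $X$ we have $F\ge0$. On the rest of $X$, the function $\max\{0,-F\}/q$ is bounded on bounded sets, by compactness. Its supremum over $\norm{x}\le t$ is a semialgebraic function of $t$, so it grows at most polynomially \cite[Section 2.6]{BCR}.
\end{proof}

Let $r\ge4$ be even. For an $r\times r$ matrix $\varphi$ and a vector $v$, define a scalar $K$ and a linear form $\tau$ by
\[
K(\varphi,v):=\det(v,\varphi v,\dots,\varphi^{r-1}v),\qquad \tau(e):=\det(v,\varphi v,\dots,\varphi^{r-2}v,e).
\]
Write $\chi(t)=\det(t-\varphi)=t^r+\chi_1t^{r-1}+\dots+\chi_r$ and $H_j(t):=t^j+\chi_1t^{j-1}+\dots+\chi_j$. For a direction $\delta=(\varphi',v')$, let $\delta(\varphi^jv)$ be the derivative of $\varphi^jv$ along $\delta$, and set
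\[
L(\delta):=\sum_{j=0}^{r-1}H_{r-1-j}(\varphi)\,\delta(\varphi^jv).
\]
These expressions are compatible with changes of basis of determinant one. They therefore make sense for an endomorphism and a section of any vector bundle with a volume form.

\begin{lem}\label{L_krylov}
The following statements hold.
\begin{enumerate}
\item The derivative of $K$ along $\delta$ is $\tau(L(\delta))$.
\item For every matrix $\omega$, we have $L(\omega\varphi-\varphi\omega,\ \omega v)=\sum_{j=0}^{r-1}\tr\big(H_{r-1-j}(\varphi)\,\omega\big)\,\varphi^jv$.
\item The complex variety $\Sigma:=\{(\varphi,v):\tau=0\}$ is irreducible of codimension two, and $K$ and its gradient vanish on it. The scheme $\{\tau=0\}$ is smooth on the subset $\Sigma'$ where $v,\dots,\varphi^{r-3}v$ are independent.
\end{enumerate}
\end{lem}
\begin{proof}
The first two statements are polynomial identities. To prove them, we may assume that $K\neq0$ and that $\varphi$ is a complex matrix with distinct eigenvalues.

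(1) For a polynomial $Q$, the number $\tau(Q(\varphi)v)/K$ is the coefficient of $t^{r-1}$ in the remainder of $Q$ modulo $\chi$. Take $Q=t^iH_{r-1-j}$ with $0\le i,j<r$. This coefficient is $0$ for $i<j$ and $1$ for $i=j$. It is $0$ for $i>j$, because $t^{j+1}H_{r-1-j}-\chi$ has degree at most $j$. Hence $\tau(H_{r-1-j}(\varphi)e)$ is the determinant obtained from $K$ by replacing the column $\varphi^jv$ with $e$. Now differentiate $K$ column by column.

(2) In this direction, $\delta(\varphi^jv)=\omega\varphi^jv$. Both sides are linear in $v$, so it suffices to compare them on an eigenvector, with eigenvalue $\mu$. Since $\adj(\mu-\varphi)=\sum_j\mu^jH_{r-1-j}(\varphi)$, the two sides become $\adj(\mu-\varphi)\omega v$ and $\tr(\adj(\mu-\varphi)\omega)v$. They agree, because $\adj(\mu-\varphi)$ has rank one and its range is spanned by $v$.

(3) We have $\tau=0$ exactly when $v$ lies in a $\varphi$-invariant subspace of dimension $r-2$. So $\Sigma$ is the image of a vector bundle over a Grassmannian, and is irreducible. Near a point of $\Sigma'$, the ideal of $\tau$ is generated by the two components of $\varphi^{r-2}v$ modulo $v,\dots,\varphi^{r-3}v$. Changing $\varphi$ only on $\varphi^{r-3}v$ moves these components freely, which gives smoothness and the codimension. Finally, $K=\tau(\varphi^{r-1}v)$, and the gradient vanishes by (1).
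\end{proof}

Let $T(e,e'):=(-e',e)$ on $\R^{r/2}\times\R^{r/2}$. Let $\mathcal C$ be the connected component of $T$ in the set of real matrices without real eigenvalues. It is an open cone.

\begin{lem}\label{L_sign}
There is a sign $\sigma\in\{\pm1\}$ such that every point of $\mathcal C\times\R^r$ has a neighborhood on which $\norm{\tau}^2\le C\sigma K$.
\end{lem}
\begin{proof}
Factor $\chi=\chi_+\chi_-$ according to the sign of the imaginary parts of the roots. The two factors are conjugate, coprime and continuous in $\varphi$. The polynomials $t^i\chi_-$ and $t^i\chi_+$, with $i<r/2$, form a basis of the polynomials of degree less than $r$. Locally in $\varphi$, choose a continuous basis of $\ker\chi_+(\varphi)$, and take its conjugate as a basis of $\ker\chi_-(\varphi)$. Then
\[
(v,\varphi v,\dots,\varphi^{r-1}v)=S_1\begin{pmatrix}G&0\\0&\overline G\end{pmatrix}S_2 .
\]
Here $S_1,S_2$ are invertible and depend continuously on $\varphi$, and the columns of $G$ are the coordinates of the vectors $\varphi^i\chi_-(\varphi)v$. Thus $K=\det(S_1S_2)\,|\det G|^2$. Since $K$ is real and is nonzero on a dense set, $\det(S_1S_2)$ is real. So the sign of $K$ is locally constant, and hence constant on $\mathcal C\times\R^r$. The same factorization shows that the adjugate of the left side is $O(|\det G|)$, and $\tau$ is one of its rows.
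\end{proof}

We call a finite-dimensional affine space of sections of a vector bundle \emph{separating} if, after complexification, its members take arbitrary values at any two distinct complex points. On a subvariety of affine space, finitely many generating sections and their products with the coordinates span a separating space. The next lemma is a form of Bertini's theorem.

\begin{lem}\label{L_bertini}
Let $X$ be an irreducible complex variety, and let $W$ be a separating space of sections of a vector bundle on $X$. Let $S$ be a closed subset of the bundle that is locally of the form $X\times S_0$, where $S_0$ is irreducible of codimension $\kappa<\dim X$. Then for general $w\in W$, the set $X_w:=\{x:w(x)\in S\}$ is empty or irreducible of dimension $\dim X-\kappa$.
\end{lem}
\begin{proof}
Set $\mathcal I_1=\{(w,x):x\in X_w\}$ and $\mathcal I_2=\{(w,x,x'):x,x'\in X_w,\ x\ne x'\}$. By the separating property, these are locally trivial over $X$ and over the complement of the diagonal in $X\times X$, with irreducible fibers. So both are irreducible. If $\mathcal I_1$ does not dominate $W$, then a general $X_w$ is empty. Otherwise, a general $X_w$ has pure dimension $\dim X-\kappa\ge1$. If it were reducible, the pairs that lie on a common component and the pairs that do not would give two disjoint constructible subsets of full dimension in $\mathcal I_2$. This is impossible.
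\end{proof}

Here ``general'' means outside a proper algebraic subset. When $W$ is defined over $\R$, every nonempty Euclidean open set of real sections contains general sections.

\subsection{Proofs for Section 3.1}\label{S_suf}
\paragraph{Proof for Theorem \ref{T_suf}}
\begin{proof}
The algebra $P/I$ is smooth over $\R$. By the infinitesimal lifting property, the surjection $P/I^2\to P/I$ has a section that is an algebra homomorphism. Let $\A_i\in P$ represent the image of $x_i$. Then $\A_i-x_i\in I$ and $c_j\circ\A\in I^2$ for all $i,j$.

Fix $x_0\in\M$. Some of the $c_j$ have independent gradients at $x_0$ and define $\M$ near $x_0$. So $\operatorname{dist}(y,\M)\le C\norm{c(y)}$ for $y$ near $x_0$. Since $f$ is locally Lipschitz and nonnegative on $\M$, we obtain
\[
f(\A(x))\ge-C\norm{c(\A(x))}\ge-C\norm{c(x)}^2
\]
near $x_0$. Apply Lemma \ref{L_patch} with $X=\R^n$ and $q=\norm{c}^2$.
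\end{proof}

\subsection{Proofs for Section 3.2}\label{S_nec}
\paragraph{Proof for Theorem \ref{T_nec}}
\begin{proof}
Let $\m\subset P$ be the maximal ideal of $\zeta$, and let $V^\circ:=\Spec(P/I)\setminus\{\m\}$. The complex points of $V^\circ$ form $V\setminus\{\zeta,\bar\zeta\}$. The space $I/\m I$ has dimension $n-d$ over $P/\m$. Since $\zeta$ is singular, the map $I/\m I\to\m/\m^2$ has a nonzero kernel. So we can choose $g_1,\dots,g_{n-d}\in I$ that generate $IP_\m$, with
\[
g:=g_1\in\m^2 .
\]

\medskip\noindent\textbf{Step 1: a vector bundle on $V^\circ$.}
Let $y_1,\dots,y_N$ generate $\m$, and write $g=\sum_iy_ia_i$ with $a_i\in\m$. On the exterior algebra of $P^N$, let $D_0$ be contraction with $y$ plus exterior multiplication by $a$. Its entries lie in $\m$, and $D_0^2=g$.

Locally on $V^\circ$ there is a vector $\xi$ with $y^\top\xi=1$. Exterior multiplication by $\xi$ satisfies $D_0\xi+\xi D_0=1$. Hence $E_0:=\ker D_0=\im D_0$ is a vector bundle on $V^\circ$, and the sequence
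\[
0\to E_0\to\cO^{2^N}\to E_0\to0
\]
is exact and locally split. It follows that $E_1:=E_0\oplus E_0$ has trivial determinant. Fix a volume form on $E_1$.

Let $E:=E_1\oplus E_1$, with the product volume form and the endomorphism $T(e,e')=(-e',e)$. Its rank is $r=2^{N+1}\ge4$. At real points we use frames of $E$ obtained by doubling a frame of $E_1$ of volume one. In these frames $T$ is the matrix used in Lemma \ref{L_sign}. Finally, let $D$ be the direct sum of four copies of $D_0$. It has size $2r$, and its columns $v_1,\dots,v_{2r}$ generate $E=\ker D=\im D$.

\medskip\noindent\textbf{Step 2: a three-dimensional section.}
Let $V_1,\dots,V_l$ be the components of $V$ through $\zeta$. They all have dimension $d$. Choose a real nonsingular point $z_j$ of $V$ on each $V_j$. By interpolation, there is a tuple $u=(u_1,\dots,u_{d-3})$ of elements of $\m^2$ such that:
\begin{itemize}
\item $u(z_j)=0$, and the differentials of the $u_i$ are independent on the tangent space of $V$ at $z_j$;
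\item if $\zeta$ is real and $d>3$, the Hessian of $u_1$ at $\zeta$ is positive definite.
\end{itemize}
Both conditions survive a small perturbation of $u$ within $\m^2$, if the $z_j$ are moved slightly. Since $\m^2$ generates $\cO$ on $V^\circ$, Lemma \ref{L_bertini} lets us assume in addition that each set
\[
Y_j:=\{z\in V_j\setminus\{\zeta,\bar\zeta\}:u(z)=0\}
\]
is irreducible of dimension three. When $d=3$, the tuple $u$ is empty. Put
\[
\mathfrak a:=I+(u),\quad Y^\circ:=\Spec(P/\mathfrak a)\setminus\{\m\},\quad R:=(P/\mathfrak a)_\m,\quad U:=\Spec R\setminus\{\m\}.
\]
The ring $R$ has dimension three, so $g_1,\dots,g_{n-d},u_1,\dots,u_{d-3}$ is a regular sequence in $P_\m$. By (F1), every regular function on $Y^\circ$ is the restriction of a polynomial.

Let $S$ be the quotient of $P_\m$ by all members of this sequence except $g$, and let $\tilde R:=S/(g^2)$. Then $R=S/(g)$, and multiplication by $g$ identifies $R$ with $g\tilde R$. Let $\tilde U:=\Spec\tilde R\setminus\{\m\}$.

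\medskip\noindent\textbf{Step 3: the obstruction class.}
Over $S$, the matrix $D$ is injective and $D^2=g$. So $De=ge'$ implies $e=De'$. Hence $\ker D=\im D$ also over $R$. Call this module $B$. We have $H^0_\m(B)=0$, and $R$ has depth three. The sequence $0\to B\to R^{2r}\to B\to0$ then gives $H^1_\m(B)=H^2_\m(B)=0$. By (F1),
\begin{equation}\label{E_van}
H^0(U,E)=B,\qquad H^1(U,E)=0 .
\end{equation}

We claim that $E|_U$ is not the restriction of a vector bundle $\tilde E$ on $\tilde U$. Otherwise, by \eqref{E_van}, the module $\tilde B:=H^0(\tilde U,\tilde E)$ fits into an exact sequence
\[
0\to B\xrightarrow{\ g\ }\tilde B\to B\to0 .
\]
Lift the surjection $\pi:R^{2r}\to B$ given by $D$ to a map $\tilde\pi:\tilde R^{2r}\to\tilde B$. Since $\pi D=0$, we have $\tilde\pi D=g\theta$ for some $\theta:R^{2r}\to B$. Then $g\pi=\tilde\pi D^2=g\theta D$, so $\pi=\theta D$. The entries of $D$ lie in $\m$, and hence $B=\m B$. Nakayama's lemma gives $B=0$, a contradiction.

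Cover $U$ by finitely many principal open sets $U_\alpha$ on which $E$ has frames of volume one. Let $\tilde E_\alpha$ be the corresponding trivial bundles on the same open sets of $\tilde U$. Lift the transition matrices to isomorphisms $\gamma_{\alpha\beta}:\tilde E_\beta\to\tilde E_\alpha$ of determinant one. On triple intersections,
\begin{equation}\label{E_omega}
\gamma_{\alpha\beta}\gamma_{\beta\nu}=(1+g\,\omega_{\alpha\beta\nu})\,\gamma_{\alpha\nu},
\end{equation}
where $\omega$ is a \v Cech 2-cocycle with values in $\End E$ and $\tr\omega=0$. If $\omega$ were a coboundary, we could correct the $\gamma_{\alpha\beta}$ and glue the $\tilde E_\alpha$. By the claim, the class $[\omega]\in H^2(U,\End E)=H^3_\m(\End B)$ is nonzero.

By (F2), some linear form $\End B\to R$ maps $[\omega]$ to a nonzero class. The trace pairing on $\End E$ is perfect, so this form equals $\tr(\varphi_0\,\cdot)$ on $U$ for some $\varphi_0\in H^0(U,\End E)$. Thus
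\[
[\tr(\varphi_0\omega)]\ne0\quad\text{in }H^2(U,\cO).
\]
After multiplying by a polynomial outside $\m$, we may assume that $\varphi_0$ is defined on all of $Y^\circ$.

\medskip\noindent\textbf{Step 4: the choice of $\varphi$ and $v$.}
The scheme $Y^\circ$ is quasi-affine, so $\End E$ is generated by its global sections there. Choose a finite-dimensional separating subspace $\Phi\subseteq H^0(Y^\circ,\End E)$ that contains $\varphi_0$. Choose also a separating space of sections
\[
v=\sum_is_iv_i\qquad\text{with }s_i\in\m .
\]
Enlarge both spaces so that values and first derivatives at $z_1,\dots,z_l$ can be prescribed arbitrarily.

For $\psi\in\Phi$, the coefficients of the characteristic polynomial of $T+\varepsilon\psi(x)$ are polynomials in $(x,\varepsilon,\psi)$, by Step 2. At $\varepsilon=0$ this polynomial is $(t^2+1)^{r/2}$. Hence there is a weight $\rho_0$ such that it has no real root whenever $x$ is a real point of $Y^\circ$, $\norm\psi\le1$ and $0\le\varepsilon\le1/\rho_0(x)$. We take
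\[
\varphi=\rho_0T+\psi,\qquad\norm\psi<1 .
\]
Then $\varphi(x)\in\mathcal C$ at every real point of $Y^\circ$.

Choose a small $\psi$ for which each $\varphi(z_j)$ has distinct eigenvalues. Let $v(z_j)$ have a nonzero component in all the real invariant planes of $\varphi(z_j)$ except one. Then $(\varphi,v)(z_j)\in\Sigma'$. By a small change of first derivatives, we make $(\varphi,v)$ transversal to $\Sigma'$ at each $z_j$. These real transversal intersections persist under small perturbations.

Now perturb $(\psi,v)$ to a general pair. The map $\psi\mapsto[\tr(\varphi\omega)]$ is affine and nonconstant, so
\begin{equation}\label{E_trace}
[\tr(\varphi\omega)]\neq0\quad\text{in }H^2(U,\cO).
\end{equation}
Let $Z\subseteq Y^\circ$ be the subscheme $\{\tau=0\}$, with ideal sheaf $\mathcal I_Z$. By Lemmas \ref{L_krylov}(3) and \ref{L_bertini}, each $Z_j:=Z\cap Y_j$ is an irreducible curve. It has a real point at which the schemes $Y^\circ$ and $Z$ are both smooth. Therefore:
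\begin{itemize}
\item the real points of $Z_j$ are Zariski dense in $Z_j$;
\item at the generic point of $Z_j$, the scheme $Y^\circ$ is smooth and $Z$ is reduced.
\end{itemize}
Every point of $Z\cap U$ is one of these generic points. So $Z\cap U$ is reduced, and (F3) gives an exact sequence on $U$,
\begin{equation}\label{E_HB}
0\to\cO^{r-1}\xrightarrow{(v,\varphi v,\dots,\varphi^{r-2}v)}E\xrightarrow{\ \tau\ }\mathcal I_Z\to0 .
\end{equation}

\medskip\noindent\textbf{Step 5: the objective.}
By Lemma \ref{L_sign}, the function $\sigma K(\varphi,v)$ is nonnegative at the real points of $Y^\circ$. We extend it to a polynomial that is nonnegative on $\M$.

Let $\mathcal N:=\mathfrak a/(I+(u)^2)$. Its localization at $\m$ is a free $R$-module. By (F1) and \eqref{E_van},
\begin{equation}\label{E_van2}
H^1(Y^\circ,E\otimes\mathcal N)=0 .
\end{equation}
Cover $V^\circ$ by affine open sets $V_\alpha$, and extend $\varphi$ from $V_\alpha\cap Y^\circ$ to a section $\hat\varphi_\alpha$ of $\End E$ on $V_\alpha$. Modulo $(u)^2$, the differences $\hat\varphi_\beta-\hat\varphi_\alpha$ form a 1-cocycle with values in $\End E\otimes\mathcal N$.

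For the moment, regard the $s_i$ in $v=\sum_is_iv_i$ as indeterminates. Then $L(\hat\varphi_\beta-\hat\varphi_\alpha,0)$ is linear in $s$, and its coefficients are 1-cocycles with values in $E\otimes\mathcal N$. By \eqref{E_van2}, it equals $\hat e_\beta-\hat e_\alpha$ for sections $\hat e_\alpha$ of $E\otimes\mathcal N$ that are linear in $s$. By Lemma \ref{L_krylov}(1), the functions
\begin{equation}\label{E_local}
K(\hat\varphi_\alpha,v)-\tau(\hat e_\alpha)
\end{equation}
agree on overlaps modulo $(u)^2$. They are homogeneous of degree $r$ in $s$. The ring $P/(I+(u)^2)$ has depth three at $\m$, so by (F1) their coefficients are restrictions of polynomials. Now substitute the chosen $s_i\in\m$. We obtain $F\in\m^r$ that equals \eqref{E_local} modulo $(u)^2$ on each $V_\alpha$.

Let $x_0\in\M$ with $u(x_0)=0$. Suppose first that $x_0\ne\zeta$, so $x_0\in V_\alpha$ for some $\alpha$. Near $x_0$ on $\M$ we have $\hat\varphi_\alpha\in\mathcal C$. Computing $\tau$ from $(\hat\varphi_\alpha,v)$, Lemma \ref{L_sign} gives
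\[
\sigma F\ge C^{-1}\norm\tau^2-C\norm\tau\norm u-C\norm u^2\ge-C\norm u^2 .
\]
Suppose next that $x_0=\zeta$ and $d>3$. Then $|F|\le C\norm{x-\zeta}^4\le Cu_1^2$ near $\zeta$. If $x_0=\zeta$ and $d=3$, then $\sigma F\ge0$ on $\M\setminus\{\zeta\}$ by the first case, and $F(\zeta)=0$. In all cases Lemma \ref{L_patch} applies with $X=\M$ and $q=\norm u^2$. It gives a weight $\rho$ such that
\[
f:=\sigma F+\rho\norm u^2\ge0\quad\text{on }\M .
\]
On $Y^\circ$ we have $f=\sigma K(\varphi,v)$. So $f$ vanishes at the real points of each $Z_j$, and these points are global minimizers of \ref{NLP}.

\medskip\noindent\textbf{Step 6: no extension is stationary at all minimizers.}
Suppose $h\in P$ agrees with $f$ on $\M$ and $\nabla h=0$ at all global minimizers. Then $h-f\in I$. By Zariski density, $\nabla h$ vanishes on each $Z_j$.

Return to the cover $\{U_\alpha\}$ of Step 3. Lift the entries of $(\varphi,v)$ in the frame on $U_\alpha$ to the corresponding localization of $P_\m$. Call the lifted pair $w_\alpha$, and put $K_\alpha:=K(w_\alpha)$. By Lemma \ref{L_krylov}(3), $\nabla K_\alpha$ vanishes on $Z\cap U_\alpha$. Since $\sigma h=K_\alpha$ modulo $\mathfrak a$, we can write
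\[
\sigma h-K_\alpha=\lambda_\alpha g+\sum_{i\ge2}\lambda'_{\alpha i}g_i+\sum_i\lambda''_{\alpha i}u_i .
\]
Differentiate this identity at a point of $Z\cap U_\alpha$. There $Y^\circ$ is smooth, so the gradients of the $n-3$ generators $g_i,u_i$ are independent. Hence $\lambda_\alpha$ vanishes at that point. As $Z\cap U$ is reduced and $U_\alpha$ is affine, $\lambda_\alpha=\tau(e_\alpha)$ on $U_\alpha$ for a section $e_\alpha$ of $E$. Passing to $\tilde U$, we get
\begin{equation}\label{E_one}
K_\beta-K_\alpha=g\,\tau(e_\alpha-e_\beta).
\end{equation}

We compute the same difference in a second way. An isomorphism acts on a pair $(\varphi,v)$ by conjugating $\varphi$ and multiplying $v$. On $\tilde U$, write $\gamma_{\alpha\beta}\cdot w_\beta=w_\alpha+g\,\delta_{\alpha\beta}$, where $\delta_{\alpha\beta}$ is a section of $\End E\oplus E$. Since $\det\gamma_{\alpha\beta}=1$, Lemma \ref{L_krylov}(1) gives
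\begin{equation}\label{E_two}
K_\beta-K_\alpha=g\,\tau(L(\delta_{\alpha\beta})).
\end{equation}
By \eqref{E_one}, \eqref{E_two} and \eqref{E_HB}, there are regular functions $b^j_{\alpha\beta}$ with
\begin{equation}\label{E_three}
L(\delta_{\alpha\beta})+e_\beta-e_\alpha=\sum_{j=0}^{r-2}b^j_{\alpha\beta}\,\varphi^jv .
\end{equation}
Let $\partial$ denote the \v Cech coboundary. Applying both sides of \eqref{E_omega} to $w_\nu$ shows that
\[
\partial\delta=(\omega\varphi-\varphi\omega,\ \omega v).
\]
Now apply $\partial$ to \eqref{E_three}. By Lemma \ref{L_krylov}(2) and $\tr\omega=0$,
\[
\sum_{j=0}^{r-2}\tr\big(H_{r-1-j}(\varphi)\,\omega\big)\,\varphi^jv=\sum_{j=0}^{r-2}(\partial b^j)\,\varphi^jv .
\]
The first map in \eqref{E_HB} is injective, so the coefficients agree. For $j=r-2$ this reads
\[
\tr(\varphi\omega)=\tr\big((\varphi+\chi_1)\omega\big)=\partial b^{\,r-2},
\]
which contradicts \eqref{E_trace}. So no such $h$ exists. The last assertion of the theorem follows, because a function that is nonnegative near one of its zeros is stationary there.
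\end{proof}

\paragraph{Proof for Corollary \ref{C_main}}
\begin{proof}
Statements (1) and (2) are equivalent by Section 2.2. An exact polynomial penalty has the form $f+\lambda^\top c$ and is stationary at the global minimizers of \ref{NLP}, so (2) implies (3). The variety $V$ is a local complete intersection of dimension $n-p$ at each of its points, and (4) says that it is nonsingular. So (3) implies (4), by Theorem \ref{T_nec} applied to $h=f+\lambda^\top c$. Theorem \ref{T_suf} and its proof show that (4) implies (1) and (5).

Finally, assume (5). Then $\A=x-Qc$ for a polynomial matrix $Q$, and $J_c(I_p-Q^\top J_c)=0$ on $\M$, hence on $V$. The matrix $J_c$ has rank $p$ on a dense subset of $V$. So $Q^\top J_c=I_p$ on $V$, which gives (4).
\end{proof}

\paragraph{Proof for Corollary \ref{C_partial}}
\begin{proof}
Take $f$ from Theorem \ref{T_nec}. By Theorem \ref{T_suf} for $\M'$, an extension that is nonnegative on $\M'$ would yield one that is nonnegative on $\R^n$.
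\end{proof}

\subsection{Proofs for Section 3.3}\label{S_sharp}
\paragraph{Proof for Theorem \ref{T_sharp}}
\begin{proof}
For (2), use the two formulas in Example \ref{Ex_node} with $x_1,x_2\in\R^d$.

For (1), let $c=x_3^2-x_1^3-x_2^5$. At every point of $\M$, its germ is irreducible and changes sign. So $c$ generates $I$, as well as the ideal of analytic germs that vanish on $\M$. The origin is the only singular point of $V$, and $\M$ is homeomorphic to $\R^2$. We use two known facts. First, $P/I$ is a unique factorization domain \cite{Sa}. Second, every nonnegative analytic germ on $\M$ is a sum of two squares of analytic germs. This is proved in \cite{BR} at nonsingular points and in \cite{Ru} at the origin.

Let $f$ be nonnegative and not identically zero on $\M$. Write $f=f_0^2f_1$ in $P/I$, with $f_1$ squarefree. Since $f_0\neq0$ on a dense subset of $\M$, we have $f_1\ge0$ on $\M$. It suffices to extend $f_1$.

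The polynomial $f_1$ has finitely many zeros in $\M$. Otherwise it would vanish on an arc. At a general point of that arc it would vanish to order exactly one, and so change sign.

By the \L ojasiewicz inequality, there is $k\ge1$ such that $f_1\ge\norm{x-w}^{2k}$ on $\M$ near each zero $w$. Apply the second fact to the difference. We obtain analytic germs $a_w,b_w,\lambda_w$ on $(\R^3,w)$ with
\[
f_1+\lambda_wc=a_w^2+b_w^2+\norm{x-w}^{2k}.
\]
Choose $\lambda\in P$ with $\lambda-\lambda_w=O(\norm{x-w}^{2k})$ at every $w$. Since $c(w)=0$, the polynomial $f_1+\lambda c$ is nonnegative near each $w$ in $\R^3$. It is positive near all other points of $\M$. Lemma \ref{L_patch}, with $X=\R^3$ and $q=c^2$, completes the proof.
\end{proof}

\end{document}
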